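# Convergence of Exact EpochAdel with Markov Policies Is Undecidable at Horizon Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Adel trains a request-fulfilling agent on a teacher's descriptions of the agent's own executions. Nguyen et al. (2021) prove that its epoch version converges at rate $\sigma_{\min}^{-1}\sqrt{2\ln|\mathcal A|/t}$ when the horizon is one. We show that at horizon two, with tabular Markov policies and exact updates, its convergence is undecidable. No computable rate holds even on the instances where it converges. The environment has two states and deterministic transitions, and the initial policy is uniform. The teacher has $\sigma_{\min}\ge1-\varepsilon$ and is consistent on all executions of positive ground-truth probability. When every execution has positive probability, so that consistency determines the teacher completely, we show that deciding convergence is PSPACE-hard. This second construction tolerates polynomial-size batches, and it gives convergent runs that stay far from the target for $\exp(|\mathcal A|^{\Omega(1)})$ epochs.

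## 1 Introduction

In the Iliad protocol of Nguyen et al. (2021), an agent learns to fulfill requests without rewards or demonstrations. It executes a request, and a teacher describes what it did. Their algorithm Adel treats each description as a request that the execution fulfilled, and refits the policy by maximum likelihood.

They analyze an epoch version, EpochAdel, at horizon $H=1$. Suppose that the teacher is consistent, the policy class is realizable, each fit is exact, and the initial policy is uniform. Their Theorem 1 states that the marginals $P_n$ over executions approach the true marginal $P^\star$:

$$
\mathrm{err}(t):=\Big\|P^\star-\frac1t\sum_{n=1}^tP_n\Big\|_2\le\frac1{\sigma_{\min}}\sqrt{\frac{2\ln|\mathcal A|}{t}}. \tag{1}
$$

Here $\mathcal A$ is the action set and $\sigma_{\min}\le1$ is the smallest singular value of the teacher's matrix. They leave more general settings open.

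A single counterexample at $H=2$ would leave two hopes. A checkable condition might characterize convergence, and convergent runs might still obey some weaker form of (1). We rule out both by making EpochAdel simulate a universal counter machine. Table 1 summarizes the results.

**Table 1.** EpochAdel with Markov policies and a uniform initial policy.

| Horizon | Teacher | Convergence with exact updates | Epochs needed by convergent runs |
|---|---|---|---|
| 1 (Nguyen et al.) | Consistent, $\sigma_{\min}>0$ | Always | $O(\sigma_{\min}^{-2}\ln\lvert\mathcal A\rvert)$ |
| 2 (Theorem 1) | Consistent on the support of $P^\star$, $\sigma_{\min}\ge1-\varepsilon$ | Undecidable | No computable bound |
| 2 (Theorem 3) | Consistent, $P^\star$ of full support, $\sigma_{\min}\ge1-\varepsilon$ | PSPACE-hard | Can be $\exp(\lvert\mathcal A\rvert^{\Omega(1)})$ |

These are limits of the algorithm. The instances themselves are easy, since a well-conditioned linear system recovers $P^\star$ from the teacher and the request distribution.

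## 2 EpochAdel at Horizon Two

**Environment.** There are two states, and every action leads from $s_1$ to $s_2$. An execution is a pair $e=(a,b)\in\mathcal A^2$, which we also call the *cell* in row $a$ and column $b$. A Markov policy assigns two distributions to each request $d$, namely $u_d=\pi(\cdot\mid s_1,d)$ and $v_d=\pi(\cdot\mid s_2,d)$. All such policies are allowed.

**Instances.** An instance consists of finite sets of actions and descriptions, a request distribution $\mu$, a policy $\pi^\star=(u_d^\star,v_d^\star)_d$, and a teacher $T(d\mid e)$. All entries are rational. The hidden reward for request $d$ is $\mathbf 1\{\pi^\star(a\mid s,d)>0\}$, so $\pi^\star$ is optimal and has value $V(\pi^\star)=2$. The ground-truth joint distribution is
$$P^\star((a,b),d)=\mu(d)\,u_d^\star(a)\,v_d^\star(b).$$
We write $\sigma_{\min}=\min_{\|x\|_2=1}\|Tx\|_2$, where the columns of $T$ are indexed by executions.

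**Consistency of the teacher.** Every instance in this paper satisfies $P^\star(e,d)=P^\star(e)T(d\mid e)$ for all $e$ and $d$. We use two kinds.

- In a *single-goal* instance, every request has the unique optimal execution $e^\star=(0,0)$. Consistency forces $T(\cdot\mid e^\star)=\mu$ and leaves the teacher free on the other executions.
- In a *full-support* instance, $P^\star(e)>0$ for all $e$. Consistency then forces $T(d\mid e)=P^\star(d\mid e)$ everywhere.

**Algorithm 1** (EpochAdel with exact updates).

1. Let $\pi_1$ be uniform. For $n=1,2,\dots$, perform steps 2 and 3.
2. Set $P_n(a,b)=\sum_d\mu(d)\,u_{n,d}(a)\,v_{n,d}(b)$.
3. The *data* for $d$ is the measure $e\mapsto T(d\mid e)P_n(e)$. Let $u_{n+1,d}$ and $v_{n+1,d}$ be its normalized row and column marginals.

Step 3 is the population maximum likelihood fit. A description with no data receives an arbitrary policy.

## 3 Results

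Fix a rational $\varepsilon\in(0,1/100]$.

**Theorem 1 (Main Result).** *From a Turing machine one can compute a single-goal instance with $\sigma_{\min}\ge1-\varepsilon$ on which Algorithm 1 behaves as follows.*

1. *If the Turing machine halts on the empty input, then $P_n\to P^\star$ and $V(\pi_n)\to2$.*
2. *Otherwise $V(\pi_n)\le\varepsilon$ for all $n$, and $\mathrm{err}(t)\ge1-\varepsilon$ for all $t$.*

*On each execution $e\ne e^\star$, with probability at least $1-\varepsilon$ the teacher gives a description that it uses for no other execution.*

**Corollary 2.** *Consider single-goal instances $I$ with $\sigma_{\min}\ge1-\varepsilon$. It is undecidable whether $\mathrm{err}(t)\to0$ under Algorithm 1. Moreover, no total computable function $t(I)$ satisfies $\mathrm{err}(t(I))\le1/2$ on all such instances where $P_n\to P^\star$.*

*Proof.* The first claim is immediate. The iterates are rational and can be computed exactly, so a function $t(I)$ would let us distinguish the two cases of Theorem 1. ∎

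Theorem 1 uses exact arithmetic and the teacher's freedom outside the support of $P^\star$. The next construction needs neither.

A *NOR network* has nodes $1,\dots,k$, nonempty input sets $I(i)\subseteq[k]\setminus\{i\}$, and an initial state $x(0)\in\{0,1\}^k$. It sets $x_i(t+1)=1$ exactly when $x_j(t)=0$ for all $j\in I(i)$. Let $t^\star\le\infty$ be the first time at which $x_1(t)=0$.

**Theorem 3 (Full Support and Finite Batches).** *From a NOR network one can construct, in polynomial time, a full-support instance with $\sigma_{\min}\ge1-\varepsilon$ and $P^\star(e^\star)\ge1-\varepsilon$ on which Algorithm 1 behaves as follows.*

1. *$P_n(e^\star)\le\varepsilon$ for all $n\le t^\star+2$.*
2. *If $t^\star<\infty$, then $P_n(e^\star)\ge1-\varepsilon$ for all $n\ge t^\star+O(\log k)$, and $P_n\to P^\star$.*

*If each epoch instead fits a fresh batch of $\mathrm{poly}(k)\ln(2t/\gamma)$ examples, then with probability at least $1-\gamma$ both bounds on $P_n(e^\star)$ hold throughout the first $t$ epochs.*

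*Consequently, deciding convergence of Algorithm 1 on full-support instances with $\sigma_{\min}\ge1-\varepsilon$ is PSPACE-hard. Some convergent ones have $\mathrm{err}(t)\ge1-2\varepsilon$ for $\exp(|\mathcal A|^{\Omega(1)})$ epochs.*

## 4 Overview of the Constructions

**Requests as components.** A request *reads* the cells that the teacher sometimes labels with it, and *writes* probability mass onto the cells that its policy executes. A request that reads $(a,b)$ and $(a',b')$ also writes onto $(a,b')$ and $(a',b)$, because the fit retains only marginals. These cross terms carry signals between requests.

**Coupling a computation to learning.** Rare requests run the computation. One common request is held at a wrong execution until the rare requests write enough mass onto $e^\star$. It then moves to $e^\star$ and brings every other request with it.

**Unbounded memory.** We store a number $L$ as a probability of order $4^{-L}$. While the policy rests near a particular execution, $L$ changes at an almost exactly constant rate. When $L$ approaches zero, the probability becomes large enough to move the policy to another execution. Each such phase adds only $O(1)$ error to $L$, however long it lasts. Doubling the unit of measurement after every simulated instruction makes the relative errors summable.

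## 5 Related Work

**Learning from descriptions.** At $H=1$, the marginals in Algorithm 1 follow the EM iteration for mixture weights, whose convergence goes back to Cover (1984) and Csiszár and Tusnády (1984). Misra et al. (2024) prove an $\Omega(\sqrt{KT})$ regret bound for hindsight instruction with $K$ responses and $T$ rounds, and give an algorithm for low-rank teachers. Their obstruction is statistical, whereas ours is present with unlimited data.

**Failures of relabeling.** Eysenbach et al. (2022) show that iterated outcome-conditioned cloning can lower the return. Štrupl et al. (2022) give a failure in a stochastic environment, and Štrupl et al. (2025) prove convergence for terminal-state goals in deterministic ones. Suboptimal attractors for policies with limited memory are also known (Toro Icarte et al., 2020). Our contribution concerns the complexity of telling success from failure, which these works do not address.

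**Computation by learning dynamics.** PSPACE-hardness of prediction is known for $k$-means (Roughgarden and Wang, 2016) and online gradient descent (Chatziafratis et al., 2019). The closest result to Theorem 1 is that of Andrade et al. (2023), who prove that continuous-time replicator dynamics in matrix games is Turing complete. Our iteration is a discrete maximum likelihood update from a fixed initialization, and the undecidable event is convergence to a realizable, identifiable target.

**Borrowed ideas.** Encoding counters by linearly moving clocks comes from hybrid systems (Asarin et al., 1995; Henzinger et al., 1998). Long stays near pure states are familiar from heteroclinic cycles (May and Leonard, 1975). Replicating gates to make a circuit reliable goes back to von Neumann (1956).

## 6 Conclusion

For Markov policies at horizon two, no decidable condition characterizes convergence of exact EpochAdel, and no computable rate replaces (1). We do not know whether undecidability persists on full-support instances. Our instances are large and specially built. The results do not cover policies with memory or the online version of Adel with exploration mixing.

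# Appendix

Appendix A embeds a system of interacting requests in EpochAdel. Appendix B proves Theorem 1, and Appendix C proves Theorem 3.

## A Embedding a Machine in EpochAdel

**Machines.** A *machine* consists of:

- a finite action set $\mathcal A_0\ni0$ with positive integer multiplicities $M_a$, where $M_0=1$;
- finitely many requests $d$, each with a rational weight $w_d>0$ and rational gains $K(d\mid e)\ge0$ on $\mathcal A_0^2\setminus\{e^\star\}$, not all zero.

Request $d$ reads $e$ if $K(d\mid e)>0$, and we set $K(d\mid e^\star)=0$. The *rectangle* of $d$ is the smallest product set containing $e^\star$ and the cells that $d$ reads.

**The instance.** Given a rational threshold $\bar o\in(0,10^{-4}]$ and a large integer $1/\lambda$, put
$$\rho=\lambda^2/(1000\,\bar o),\qquad\xi=\lambda^{12}.$$
The actions are $M_a$ copies of each $a\in\mathcal A_0$, an action $\bot$, and a set $F$ of $\lambda^{-5}$ further actions. Machine request $d$ has probability $\mu(d)=\rho w_d$, and one more request $d_0$ has the remaining probability. We call all of these *main* requests. The goal of each is $e^\star$.

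The teacher has $T(\cdot\mid e^\star)=\mu$. Its other nonzero probabilities on main requests are:

- $T(d\mid e)=\lambda K(d\mid e)$ on every copy of a cell that $d$ reads;
- $T(d_0\mid\bot,\bot)=\lambda$;
- $T(d_0\mid\bot,f)=T(d_0\mid f,\bot)=\lambda^3$ for $f\in F$.

At each $e\ne e^\star$, the remaining probability goes to a private description, the *name* of $e$. The rectangle of $d_0$ is $(\{0,\bot\}\cup F)^2$.

**Perturbed runs.** A *perturbed run* follows Algorithm 1, except that the data for each main request may be replaced by a nonnegative measure on its rectangle within $\ell_1$ distance $\xi$. The exact run is a special case.

From now on we add up probabilities over the copies of each action. For $n\ge2$ define the machine's *mass*, its *output*, and the rescaled probability of the goal:
$$p_n(a,b)=\sum_{d\ne d_0}w_d\,u_{n,d}(a)v_{n,d}(b),\qquad o_n=p_n(e^\star),\qquad r_n=P_n(e^\star)/\rho.$$
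Note that $r_n\ge o_n$. By convention, $p_1(a,b)=M_aM_b$ and $r_1=1$.

**Lemma 4 (Embedding).** *Let $\zeta>0$. Suppose that $1/\lambda$ exceeds a suitable fixed polynomial in $1/\varepsilon$, $1/\bar o$, $1/\zeta$, $\sum_aM_a$, $\sum_d(w_d+1/w_d)$ and $\sum_{d,e}K(d\mid e)$. Then each $e\ne e^\star$ receives its name with probability at least $1-\varepsilon$, and $\sigma_{\min}\ge1-\varepsilon$. Every perturbed run has the following properties.*

*(a) The data for machine request $d$ in epoch $n$ is proportional to $K(d\mid\cdot)p_n$ plus an error of $\ell_1$ norm at most $\zeta(1+r_n)$. In the exact run the error is a point mass at $e^\star$ of size at most $\zeta r_n$.*

*(b) $V(\pi_1)\le\varepsilon$. If $n\ge2$ and $o_2,\dots,o_n\le\bar o$, then $r_n\le2\bar o$ and $V(\pi_n)\le\varepsilon$. In the exact run we then also have $r_n\le o_n+r_{n-1}/2$.*

*(c) If $r_n\ge10^4\bar o$ for some $n\ge2$, then $P_m(e^\star)\ge1-\varepsilon$ for all $m\ge n+O(\log(1/\lambda))$.*

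*Proof.* For small $\lambda$, the entries $T(\mathrm{name}(e)\mid e)$ and $T(d_0\mid e^\star)=\mu(d_0)$ are at least $1-\varepsilon/2$. Keep only the rows of $T$ indexed by $d_0$ and the names. This cannot increase $\sigma_{\min}$. The resulting square matrix has those entries on its diagonal. Its other nonzero entries lie in one row and have $\ell_2$ norm at most $\lambda+\sqrt{2\lambda}$. Hence $\sigma_{\min}\ge1-\varepsilon$.

(a) For $n\ge2$, the only cell of $\mathcal A_0^2$ onto which $d_0$ writes is $e^\star$. The unperturbed data for $d$ is therefore $\lambda\rho K(d\mid\cdot)p_n$, plus $\rho^2w_dr_n$ at $e^\star$. Divide by $\lambda\rho$, and use $\rho w_d/\lambda\le\zeta$ and $\xi/(\lambda\rho)\le\zeta$. For $n=1$, divide instead by $\lambda/|\mathcal A|^2$ and use $|\mathcal A|\le2\lambda^{-5}$.

(b) Write $u,v$ for the policy of $d_0$. In units of $|\mathcal A|^{-2}$, its first data has mass $\lambda^{-2}$ on each of $\{\bot\}\times F$ and $F\times\{\bot\}$. It has mass $\lambda$ at $(\bot,\bot)$, mass at most $1$ at $e^\star$, and error at most $1$. In epoch 2 we thus have $u(\bot),v(\bot)\ge1/3$ and $u(0),v(0)\le2\lambda^2$. This gives $r_2\le o_2+\bar o$.

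Suppose that $u(\bot),v(\bot)\ge1/3$ and $r_n\le2\bar o$ in epoch $n\ge2$. The data for $d_0$ is at least $\lambda/10$ at $(\bot,\bot)$, and $O(\lambda^2)$ in total elsewhere. Row $0$ and column $0$ each carry at most $\rho r_n+\xi$. So the bounds on $u(\bot),v(\bot)$ persist, and
$$r_{n+1}\le o_{n+1}+\frac{100(\rho r_n+\xi)^2}{\lambda^2\rho}=o_{n+1}+\frac{(r_n+\xi/\rho)^2}{10\,\bar o}.$$
The last term is at most $\bar o$. In the exact run $\xi$ is absent, and the term is at most $r_n/2$. Finally, $V(\pi_1)=2/|\mathcal A|$, and later values are at most $2(1-\mu(d_0))+O(\lambda)$. Both are at most $\varepsilon$ for small $\lambda$.

(c) Let $P=P_n(e^\star)\ge10\lambda^2$. The data for $d_0$ is at least $0.99P-\xi$ at $e^\star$ and at most $\lambda+\xi$ elsewhere. Thus
$$P_{n+1}(e^\star)\ge f(P):=\mu(d_0)\Big(\frac P{P+1.1\lambda}\Big)^2.$$
The function $f$ is increasing. It satisfies $f(P)\ge2P$ on $[10\lambda^2,\lambda]$, $f(\lambda)\ge1/5$, and $f(1/5)\ge1-\varepsilon$. ∎

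The next lemma upgrades (c) to convergence.

**Lemma 5 (Local Convergence).** *Consider a consistent instance whose descriptions are main requests and names. Assume that $P^\star(e^\star)\ge1/2$, that $0<\mu(d)\le2T(d\mid e^\star)$ for main $d$, and that every $e\ne e^\star$ receives its name with probability at least $31/32$. If $P_n(e^\star)\ge1/2$ for all large $n$ in the exact run, then $P_n\to P^\star$.*

*Proof.* A name with positive request probability executes its own cell from epoch 2 onward. Its contribution to the marginal is therefore fixed.

Under a marginal $P$, the data for main $d$ is proportional to the measure with mass $1$ at $e^\star$ and mass
$$\frac{T(d\mid e)P(e)}{T(d\mid e^\star)P(e^\star)}$$
at each $e\ne e^\star$. Normalizing measures of mass at least one is 2-Lipschitz in $\ell_1$. So is replacing a distribution by the product of its marginals. By consistency, $P^\star$ is a fixed point. Hence, for large $n$,
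$$\|P_{n+1}-P^\star\|_1\le\frac8{32}\sum_{e\ne e^\star}\Big|\frac{P_n(e)}{P_n(e^\star)}-\frac{P^\star(e)}{P^\star(e^\star)}\Big|\le\frac12\|P_n-P^\star\|_1.\qquad∎$$

## B Proof of Undecidability

### B.1 A clock program that tolerates errors

We use the following theorem of Minsky (1967). There is a fixed two-counter program such that the halting problem computably reduces to whether this program halts from counter values $(c,0)$. It has one halting instruction. Every other instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

We simulate it with four real clocks $U,C_1,C_2,B$ and a finite set $Q$ of *modes*. In mode $q$, clock $i$ moves at $\mathrm{rate}(q,i)\in\{-1,0,1,2\}$. A *phase* ends when a falling clock reaches zero. Each pair $\tau=(q,i)$ with rate $-1$ is a *transition* and has a successor. Let $\mathcal T$ be the set of transitions.

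In the table, instruction $\iota$ acts on counter $j$. It is followed by $\iota^0$ if a test finds zero, and by $\iota^+$ otherwise. The first instruction is $\iota_1$. Rising clocks have rate 1 unless marked, and unlisted clocks rest.

| Mode | Falling | Rising | Successor |
|---|---|---|---|
| Start $q_0$ | $B$ | | $(\iota_1,1)$ |
| $(\iota,1)$, increment | $U$ | $B,C_j$ | $(\iota^+,2)$ |
| $(\iota,1)$, test | $U,C_j$ | $B$ | $(\iota^+,2)$ via $U$; $(\iota,1')$ via $C_j$ |
| $(\iota,1')$, test | $U$ | $B,C_j$ | $(\iota^0,2)$ |
| $(\iota,2)$ | $B$ | $U$ at rate 2 | $(\iota,3)$ |
| $(\iota,3)$ | $C_1$ | $B$ | $(\iota,4)$ |
| $(\iota,4)$ | $B$ | $C_1$ at rate 2 | $(\iota,5)$ |
| $(\iota,5)$ | $C_2$ | $B$ | $(\iota,6)$ |
| $(\iota,6)$ | $B$ | $C_2$ at rate 2 | $(\iota,1)$ |
| $(\iota,1)$, halt | $U$ | All others | $0$ |

The last row is the *final mode*. Its transition is denoted by $h$, and its successor $0$ is not a mode. The table has three properties that we will use:

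- a clock that causes a transition rises in the successor mode;
- transitions out of one mode have distinct successors;
- the graph of modes has no cycle of length one or two.

Call a phase *$\Lambda$-separated* if its duration lies in $[\Lambda,2^\Lambda]$ and, when it ends, the three clocks that did not end it read at least $\Lambda$.

**Lemma 6 (Tolerance to Bounded Errors).** *For every $E$ there is $E'$ with the following property. Let $U_0\ge E'(1+c)$, and start in $q_0$ with*
$$U=B=U_0,\qquad C_1=(c+\tfrac12)U_0,\qquad C_2=\tfrac12U_0.\tag2$$
*Disturb each clock by at most $E$ initially and after every phase. Then the clock program executes the instructions of the counter program from $(c,0)$. Each phase before the final mode is $\Lambda$-separated for some $\Lambda\ge U_0/8$.*

*Proof.* At the start of an instruction, let the true counters be $c_1,c_2$ and write $C_j=(c_j+\frac12)U+\Delta_j$. Suppose that $B=O(1)$, $|\Delta_j|\le U/10$, and $U$ is large.

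In a test, $C_j$ reaches zero before $U$ exactly when $c_j=0$. Up to $O(1)$, an increment replaces $C_j$ by $C_j+U$, a decrement replaces it by $C_j-U$, and a test finding zero replaces it by $U-C_j$. In each case $B$ receives the old value of $U$.

The next five phases set $U$ to twice its old value, double $C_1$ and $C_2$, and return $B$ to $O(1)$. With primes denoting new values,
$$U'=2U+O(1),\qquad\Delta_j'=\pm2\Delta_j+O(1+c_j').$$
After $t$ instructions the counters are at most $c+t$. Summing these recursions gives
$$U=2^t(U_0+O(1)),\qquad|\Delta_j|\le2^t\,O(1+c).$$
For large $E'$ the inductive assumptions therefore persist, and $c_j\le U$.

Each phase of an instruction lasts between $0.4U-O(1)$ and $O(U^2)$, where $U$ is the value at the start of the instruction. It ends with the other clocks reading at least $0.4U-O(1)$. The start phase satisfies the same bounds. Take $\Lambda=U/4$. ∎

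### B.2 The machine

Let $1/\delta$ be a large integer, and put $g(q,i)=4^{-\mathrm{rate}(q,i)}$. The set $\mathcal A_0$ consists of $0$, the modes, the four clocks, and one action $j_\tau$ for each transition.

The *core* request has weight 1. It reads each $(q,q)$ with gain 1 and each $(i,q)$ with gain $g(q,i)$.

A transition $\tau=(q,i)$ with successor $\hat q$ has two *relay* requests, each of weight $\delta^{-4}$:

- the first reads its base $(\hat q,j_\tau)$ with gain 1 and its input $(i,q)$ with gain $\delta^{-2}$;
- the second reads its base $(j_\tau,\hat q)$ with gain 1 and its input $(\hat q,q)$ with gain $\delta$.

The relays carry a signal along $(i,q)\to(\hat q,q)\to(\hat q,\hat q)$. Only the multiplicities, which we choose at the end, will depend on the input $c$.

**Coordinates.** A *state* $\omega$ assigns to each machine request a distribution on the cells it reads. Taking marginals gives policies, and hence a mass $p$. Normalizing each $K(d\mid\cdot)p$ gives the next state $\Phi(\omega)$.

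Write $y_q$ and $\delta X_{i,q}$ for the core's shares of $(q,q)$ and $(i,q)$. Write $\delta^3Y_\tau$ and $\delta^4Z_\tau$ for the input shares of the two relays. Put
$$X_i=\sum_qX_{i,q},\qquad X=\sum_iX_i,\qquad v_q=y_q+\delta\sum_iX_{i,q},$$
so that $\sum_qv_q=1$. Set $y_0=0$, and set $Y_{(q,i)}=0$ if $(q,i)\notin\mathcal T$. Clock $i$ *reads* $L_i=-\log_4X_i$.

Listing the requests that write onto each cell gives, for $\tau=(q,i)$,
$$
\begin{aligned}
p(q,q)&=y_qv_q+\textstyle\sum_{\sigma\text{ into }q}Z_\sigma(1-\delta^4Z_\sigma),\\
I_\tau:=p(i,q)/\delta&=X_iv_q+\delta Y_\tau^2,\\
J_\tau:=\delta\,p(\hat q,q)&=\delta y_{\hat q}v_q+Y_\tau(1-\delta^3Y_\tau)+\delta^5Z_\tau^2.
\end{aligned}
$$
The last line applies to transitions, and uses the distinctness of successors. With $S=\sum_qp(q,q)+\delta\sum_{q,i}g(q,i)I_{(q,i)}$, the map $\Phi$ is
$$
y_q'=\frac{p(q,q)}S,\quad X_{i,q}'=\frac{g(q,i)I_{(q,i)}}S,\quad
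Y_\tau'=\frac{I_\tau}{(1-\delta^3Y_\tau)^2+\delta^3I_\tau},\quad
Z_\tau'=\frac{J_\tau}{(1-\delta^4Z_\tau)^2+\delta^4J_\tau}.\tag3
$$

**The exact run.** Embed the machine by Lemma 4. For $n\ge2$, let $\omega_n$ consist of the normalized measures $K(d\mid\cdot)p_{n-1}$. By Lemma 4(a), the policy of $d$ in epoch $n$ consists of the marginals of $\omega_{n,d}$ after mixing in a point mass at $e^\star$ with some weight $b_{n,d}$.

If $b_{n,d}\le1/2$, then $d$ itself writes at least $w_d/(4|\mathcal A_0|^4)$ onto one of the cells it reads. The total of $K(d\mid\cdot)p_n$ is then at least a constant $c_\delta>0$ that does not depend on the multiplicities. Such a bound also holds for $n=1$, because $p_1\ge1$.

Suppose that $\zeta\le c_\delta$ and $r_1,\dots,r_{n-1}\le1$. Induction gives $b_{n,d}\le\min\{1/2,\ \zeta r_{n-1}/c_\delta\}$, and therefore
$$
\omega_{n+1}=\Phi(\omega_n)+O_\delta(\zeta r_{n-1}),\qquad o_n=Z_h(1-\delta^4Z_h)+O_\delta(\zeta r_{n-1}).\tag4
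$$

For the clocks we need relative errors. Neither a clock nor a mode is the action $0$. Hence, with $b$ and $\tilde b$ the mixing weights of the core and the first relay,
$$p_n(i,q)/\delta=(1-b)^2X_iv_q+(1-\tilde b)^2\delta Y_{(q,i)}^2.\tag5$$
For $n\ge3$ and $(q,i)\in\mathcal T$, both $X_{i,q}$ and $Y_{(q,i)}$ equal $p_{n-1}(i,q)$ up to factors bounded in terms of $\delta$. So $Y_{(q,i)}=O_\delta(X_i)$, and (5) gives
$$|L_i(n+1)-L_i(n)|=O_\delta(1)\qquad(n\ge3).\tag6$$

Lemmas 7 and 8 concern epochs in which all earlier $r_m$ are at most 1, so that these estimates apply.

### B.3 Resting and switching

For a mode $q$, and for a transition $\tau=(q,i)\ne h$ with successor $\hat q$, define
$$
N_q=\sum_{p\ne q}v_p+\sum_{\sigma\in\mathcal T}(4Z_\sigma+16Y_\sigma),\qquad
R_\tau=\sum_{p\ne q,\hat q}v_p+\sum_{\sigma\ne\tau}(4Z_\sigma+16Y_\sigma).
$$
In these sums $p$ ranges over modes. The quantity $N_q$ measures the distance from resting in $q$, and $R_\tau\le N_q$ measures activity unrelated to $\tau$. A state is *$(q,\vartheta)$-quiet* if
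$$N_q\le\vartheta,\qquad X\le\vartheta/50,\qquad Y_{(p,j)}\le X_j\ \text{ for all }(p,j)\in\mathcal T.$$

**Lemma 7 (Resting).** *There is a rational $\theta\in(0,1]$, depending only on the clock program, with the following property. Let $\delta\le1/(16|\mathcal T|)$, and let $\zeta$ be small in terms of $\delta$. Suppose $N_q+X\le2\theta$ in epoch $n$, and use primes for epoch $n+1$. Then, for each transition $\tau=(q,i)\neq h$ in the second inequality,*
$$N_q'\le\tfrac12N_q+20X+O_\delta(\zeta r_{n-1}),\qquad R_\tau'\le\tfrac12R_\tau+20\sum_{j\ne i}X_j+O_\delta(\zeta).\tag7$$
*Also $X'\le5(X+N_q)$, and $Y'_{(p,j)}\le X'_j$ for every transition. If $Y_{(p,j)}\le X_j$ for every transition, then every clock $j$ satisfies*
$$X_j'=g(q,j)X_j\big(1+O(N_q+X)+O_\delta(\zeta r_{n-1})\big),\tag8$$
*and the last factor lies in $[1/2,2]$.*

*Proof.* All denominators in (3) are $1+O(N_q+X)$, uniformly in $\delta$. Put $a=1-v_q$. Each transition has an endpoint other than $q$, so its term $\delta y_{\hat p}v_p$ in $J$ is at most $\delta a$. Up to factors $1+O(\theta)$ and additive terms $O(\theta N_q)$, the map $\Phi$ therefore satisfies
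$$a'\le\sum Z_\sigma,\qquad\sum Z_\sigma'\le\sum Y_\sigma+\delta|\mathcal T|a,\qquad\sum Y_\sigma'\le X.$$
With weights $1,4,16$, the right sides add up to at most $N_q/4+16X$. For small $\theta$, this and (4) give the first inequality in (7).

For the second, repeat the calculation on the coordinates counted by $R_\tau$. Their higher-order terms are $O(\theta R_\tau)$, and the remaining terms are controlled by three facts.

- A transition into a counted mode is itself counted.
- Each counted transition has an endpoint outside $\{q,\hat q\}$, because successors are distinct and there are no two-cycles.
- A counted transition caused by clock $i$ starts outside $\{q,\hat q\}$, because $i$ rises in $\hat q$. Its term $X_iv_p$ is thus $O(\theta R_\tau)$.

Next, $X_j'$ is $\sum_pg(p,j)\,p_n(j,p)/\delta$ divided by a number close to 1. For a transition $(p,j)$, we have $g(p,j)=4$, while $Y'_{(p,j)}$ is $p_n(j,p)/\delta$ divided by a number close to 1. This gives $Y'_{(p,j)}\le X_j'$, and (5) gives the bound on $X'$.

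Finally, if $Y_{(p,j)}\le X_j$ for every transition, then $\sum_pY_{(p,j)}^2\le X_jN_q$. Substituting in (5) proves (8). ∎

Fix $\bar o=10^{-9}\theta$. For $\vartheta\in\{\bar o,\theta\}$ and small $\zeta$, Lemma 7 shows that a $(q,\vartheta)$-quiet state remains so until $X$ first exceeds $\vartheta/50$. In that epoch we still have $N_q\le\vartheta$ and $X\le\vartheta$. Until then, each step multiplies $X_j$ by a factor in $[2,8]$ if clock $j$ falls, and by at most $1/2$ if it rises.

**Lemma 8 (Switching).** *There are $\eta>0$ and an integer $n_0$ such that the following holds when $\delta\le\eta$ and $\zeta$ is small in terms of $\delta$. Let $\tau=(q,i)\ne h$ have successor $\hat q$, and suppose that*
$$N_q\le\bar o,\qquad\bar o/400\le X_i\le\bar o,\qquad R_\tau+\sum_{j\ne i}X_j\le\eta.$$
*Then the state becomes $(\hat q,\bar o)$-quiet within $n_0$ epochs, and $Z_h\le\bar o/2$ throughout.*

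*Proof.* First set $\delta=\eta=0$ and omit the errors in (4). The hypotheses then define a compact set $\mathcal K$. Under (3), $R_\tau$ and the $X_j$ with $j\ne i$ stay zero. The variables $y=y_q>0$, $x=X_i>0$, $Y=Y_\tau$ and $Z=Z_\tau$ obey
$$S=y^2+(1-y)^2+Z,\quad y'=\frac{y^2}S,\quad x'=\frac{4y+g(\hat q,i)(1-y)}S\,x,\quad Y'=xy,\quad Z'=Y.$$
The odds $\phi=(1-y)/y$ satisfy
$$\phi'=\phi^2+Z/y^2.$$

Suppose that $\phi\le1$ forever. Then $y\ge1/2$ and $S=y^2(1+\phi')\le2y^2$, so $x'\ge2x$. Hence $Z\to\infty$, which contradicts $\phi'\le1$.

So $\phi$ eventually exceeds 1, after which $y\to0$ doubly exponentially. Since $S\ge1/2$, $x$ grows at most exponentially. It follows that $Y,Z\to0$ and $S\to1$. Then $x'/x\to g(\hat q,i)\le1/4$, and $x\to0$.

Every orbit from $\mathcal K$ therefore enters the open set $\{N_{\hat q}+X<\bar o/1000\}$, with $Z_h=0$ throughout. The formulas (3) are jointly continuous in $\delta$ and the coordinates near these orbits. Cover $\mathcal K$ by finitely many neighborhoods, each with its own entry time. This gives a uniform bound on the entry time that survives small changes in the initial state, in $\delta$, and in each step, while keeping $Z_h\le\bar o/2$.

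As $\eta\to0$, the states satisfying the hypotheses with $\delta\le\eta$ approach $\mathcal K$ uniformly. For fixed $\delta$, the step errors in (4) vanish as $\zeta\to0$. So the exact run enters the open set within the time bound. By Lemma 7, one further step makes it $(\hat q,\bar o)$-quiet. ∎

Now fix $\delta$, and then $\zeta$, small enough for these lemmas and for the $O_\delta(\zeta)$ terms below. Neither choice depends on the input $c$.

**Lemma 9 (Simulation of One Phase).** *There are constants $E$ and $\Lambda_0$ with the following property. Suppose that the state is $(q,\bar o)$-quiet and that all outputs so far are at most $\bar o$. Suppose that, from the current readings, the clock program's phase in mode $q$ is $\Lambda$-separated with $\Lambda\ge\Lambda_0$ and has successor $\hat q\ne0$.*

*Then the run later reaches a $(\hat q,\bar o)$-quiet state whose readings are within $E$ of those at the end of that phase. All outputs until then are at most $\bar o$.*

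*Proof.* Let the phase have duration $\ell$ and end through $\tau=(q,i)$. Follow the run until it *exits*, meaning that $X$ first exceeds $\bar o/50$.

Up to and including the exit, (4) gives
$$o_n\le N_q(n)/4+O_\delta(\zeta r_{n-1})\le\bar o.$$
Lemma 4(b) then gives $r_n\le2\bar o$, so the estimates apply inductively. Combining that lemma with (7) yields, before the exit,
$$N_q(n+1)+r_n\le\tfrac34\big(N_q(n)+r_{n-1}\big)+20X(n).$$
Over any initial part of this stretch, the sum of $N_q(n)+r_{n-1}$ is thus $O(1+\sum_nX(n))$.

Rising and falling clocks contribute geometric series of bounded sum to $\sum_nX(n)$. Let $\Sigma$ be the contribution of the resting clocks so far. By (8), every reading differs from its linear motion by at most $E_0(1+\Sigma)$, for a constant $E_0$.

We claim that $\Sigma\le1$. While this holds, the errors are at most $2E_0$. Since $L_i\ge0$ before the exit, at most $\ell+2E_0+1$ steps have been taken. Resting clocks read at least $\Lambda-2E_0$, so even after the next step
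$$\Sigma\le4\,(2^\Lambda+2E_0+2)\,4^{2E_0-\Lambda}\le1$$
for large $\Lambda_0$. This proves the claim, and shows that the exit occurs.

At the exit, rising clocks contribute at most $\bar o/100$ to $X$. So some other clock has $X_j\ge\bar o/400$. Resting clocks, and falling clocks other than $i$, read at least $\Lambda-4E_0$. Hence $j=i$, and the stretch lasts $\ell+O(1)$ steps.

During its last $\lfloor\Lambda/10\rfloor$ steps, all clocks other than $i$ read at least $\Lambda/2$. By (7), at the exit
$$R_\tau+\sum_{j\ne i}X_j\le O(2^{-\Lambda/10})+O_\delta(\zeta)\le\eta.$$
Lemma 8 now applies. During the switch, $o_n\le\bar o/2+O_\delta(\zeta)\le\bar o$, which again keeps $r_n\le2\bar o$. By (6), the switch changes each reading by $O(1)$. ∎

### B.4 Proof of Theorem 1

**Initialization.** Compute the input $c$ of the counter program from the Turing machine. Let $U_0$ be a sufficiently large fixed even multiple of $1+c$, and let $L_i^0$ be the readings in (2). Put $M=\delta^{-1}4^{\max_iL_i^0}$. Choose the integer multiplicities
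$$M_{q_0}=M,\qquad M_i=\delta M4^{-L_i^0},\qquad M_{j_\tau}=M^3,$$
and let all others be 1.

Recall that $p_1(a,b)=M_aM_b$. The core's first data is $M^2$ at $(q_0,q_0)$, $g(q_0,i)\delta M^24^{-L_i^0}$ at $(i,q_0)$, and $O(M)$ on the other cells it reads. Every relay has base data at least $M^3$. The input data is $O(M^24^{-L_i^0})$ for a first relay and $O(M)$ for a second. Thus in $\omega_2$,
$$X_i=\Theta(4^{-L_i^0}),\qquad Y_{(q,i)}=O(4^{-L_i^0}/M),\qquad N_{q_0}=O(1/M).$$
For large $U_0$ this state is $(q_0,\bar o)$-quiet, its readings are $L_i^0+O(1)$, and $o_2\le\bar o$.

Only finitely many constants have been fixed, and none depends on $c$. The instance of Lemma 4 is therefore computable from $c$, and its teacher has the required properties. By Lemmas 6 and 9, the run follows the counter program, with all outputs at most $\bar o$, until it reaches the final mode.

**If the program does not halt,** then $o_n\le\bar o$ for all $n\ge2$. Lemma 4(b) gives $V(\pi_n)\le\varepsilon$ for all $n$. Since $P_n(e^\star)\le V(\pi_n)$ and $P^\star(e^\star)=1$, we get $\mathrm{err}(t)\ge1-\varepsilon$.

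**If the program halts,** the run reaches a $(q,\bar o)$-quiet state, where $q$ is the final mode. Suppose that $r_n<10^4\bar o$ for all $n\ge2$. Then (4) and Lemma 7 continue to apply.

The state remains $(q,\theta)$-quiet until $X$ exceeds $\theta/50$. Meanwhile $X_U$ grows by a factor in $[2,8]$ per step, and the other $X_j$ shrink. So the exit occurs, in an epoch $n$ at least three steps later, and
$$X_U(n)\ge\theta/100,\qquad X_U(n-2)\ge\theta/6400.$$
By (3) and (4), up to errors $O_\delta(\zeta)$,
$$Y_h(n-1)\ge\tfrac12X_U(n-2),\qquad Z_h(n)\ge\tfrac12Y_h(n-1),\qquad o_n\ge\tfrac12Z_h(n).$$
Thus $r_n\ge o_n\ge10^{-5}\theta=10^4\bar o$, a contradiction.

Lemmas 4(c) and 5 now give $P_n\to P^\star$, and hence $V(\pi_n)\to2$. ∎

## C Proof of PSPACE-Hardness with Full Support

### C.1 Making the teacher consistent everywhere

View cells as edges of a bipartite graph between rows and columns. Call a machine *tree-like* if every machine request $d$ satisfies two conditions.

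1. Each cell in the rectangle of $d$ that is read by some machine request is read by $d$.
2. The cells read by $d$, together with $e^\star$, form a forest. Every edge in the component of $e^\star$ shares an endpoint with $e^\star$.

**Lemma 10 (Full Support).** *Let $(\mu,T)$ be the instance of Lemma 4 for a tree-like machine. In time polynomial in its size, one can construct a full-support instance $(\tilde\mu,\tilde T)$, on the same actions and descriptions, such that:*

- *$\tilde P^\star(e^\star)\ge1-\xi$ and $\|\tilde\mu-\mu\|_1\le\xi/2$;*
- *$\tilde T(\cdot\mid e^\star)=T(\cdot\mid e^\star)$, and $\sum_{d\text{ main}}|\tilde T(d\mid e)-T(d\mid e)|\le\xi/4$ for every $e$;*
- *for main $d$, $\tilde T(d\mid\cdot)$ vanishes outside the rectangle of $d$.*

*Proof.* Let $\kappa>0$ be small. For each machine request $d$, choose positive row weights $\alpha_d$ and column weights $\beta_d$ on its rectangle, with $\alpha_d(0)=\beta_d(0)=1$ and
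$$\mu(d)\alpha_d(a)\beta_d(b)=\kappa^2\,T(d\mid a,b)\quad\text{whenever $d$ reads }(a,b).$$
In the component of $e^\star$, these equations determine the remaining weights as constant multiples of $\kappa^2$. In each other tree, give a root the weight $\kappa$ and solve along the edges. All weights there are constant multiples of $\kappa$.

Copies of an action receive the same weight. For $d_0$, use weight 1 on the action $0$ and weight $\kappa$ on $\{\bot\}\cup F$. All other weights are zero.

Put $G((a,b),d)=\mu(d)\alpha_d(a)\beta_d(b)$ and $G(e)=\sum_{d\text{ main}}G(e,d)$. Define
$$
\Gamma(e)=\begin{cases}
1&\text{if }e=e^\star,\\
\kappa^2&\text{if a machine request reads }e,\\
G(e,d_0)/T(d_0\mid e)&\text{if }e\ne e^\star\text{ and }T(d_0\mid e)>0,\\
4(G(e)+\kappa^2)/\xi&\text{otherwise.}
\end{cases}
$$
In the first three cases $G(e,d)/\Gamma(e)=T(d\mid e)$ for every main $d$. The second case uses condition 1. In the last case $T$ gives main requests probability zero, and $G(e)/\Gamma(e)\le\xi/4$.

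Give the pair $(e,\mathrm{name}(e))$ the weight $\Gamma(e)-G(e)$, and normalize all the weights to obtain $\tilde P^\star(e,d)$. Given any description, the execution has a product distribution, so this joint distribution comes from a Markov policy. Its marginal is proportional to $\Gamma>0$. Let $\tilde T$ be its conditional.

Choose $\kappa$ so that $\sum_{e\ne e^\star}\Gamma(e)\le\xi/4$. The stated bounds follow. The constants above are products and quotients of polynomially many input rationals, so polynomially many bits suffice for $\kappa$. ∎

For the same policies, the data for a main request in the two instances differ by at most $3\xi/4$. The exact run of the new instance, restricted to main requests, is thus a perturbed run of the old one. The same holds for a sampled run whose empirical joint distributions have $\ell_1$ error at most $\xi/4$.

### C.2 Simulating a NOR network

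Put
$$W=10^7k,\qquad m=32kW^4,\qquad\bar o=10^{-7},\qquad\zeta=1/(48kmW^2).$$
Make $m$ *gates* for each node. The inputs of a gate are all the gates of its node's input nodes, and its value $x_g(t)$ is that of its node.

Add a gate $0$ whose inputs are the gates of node 1. Its value is $x_0(0)=0$ and $x_0(t+1)=1-x_1(t)$.

Each gate $g$ has two actions, $g$ and $g'$, where gate $0$ uses the goal action $0$. It is a request of weight 1 that reads:

- its *supply* cells $(g,g')$ and $(g',g)$, with gain 1;
- its *output* cell $(g,g)$, with gain 1, unless $g=0$;
- the output cell $(f,f)$ of each input gate $f$, with gain $W/m$.

Each supply cell also has an *anchor*, a request of weight 1 that reads only that cell, with gain 1. Set $M_{g'}=kW$ if $x_g(0)=1$, and let all other multiplicities be 1.

This machine is tree-like. The graph of gate $g$ is a path of three edges with middle edge $(g,g)$, together with isolated edges. An anchor's graph has two edges. No rectangle contains any further cell that is read, because the action $g'$ occurs only in gate $g$ and its two anchors.

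**Lemma 11 (Gates).** *In every perturbed run, the following hold in epoch $n=t+2$ for $0\le t\le t^\star+1$.*

1. *Each anchor writes at least $1/2$ onto its cell.*
2. *The numbers $u_g(g)$ and $v_g(g)$ are at least $1/20$ if $x_g(t)=1$, and at most $2000/W$ otherwise.*
3. *For each input $f$ of $g$, we have $u_g(f),v_g(f)\le4W/m$.*
4. *The output satisfies $o_n\le\bar o$ if $x_0(t)=0$, and $o_n\ge1/400$ otherwise.*

*Proof.* We use induction. Gate $0$ has value zero through time $t^\star$. By statement 4 in earlier epochs and Lemma 4, every update under consideration has data error at most $2\zeta\le1/m$.

In epoch 1, output cells have mass 1 and the supply cells of $g$ have mass $M_{g'}$. The input data of a gate totals between $W$ and $kW$. Statements 1–3 for $t=0$ follow directly.

Assume the statements at time $t\le t^\star$. Each supply cell has mass in $[1/2,2]$. An output cell $(f,f)$ with $f\ne0$ receives mass only from $f$ and from at most $2km$ other gates that read it. By statement 3, those gates contribute at most
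$$2km\,(4W/m)^2=W^{-2}.$$
Its mass is thus at most 2. It is at least $1/400$ if $x_f(t)=1$, and at most $5\cdot10^6/W^2$ otherwise.

Each anchor now has at least a fraction $1-2/m$ of its data on its cell, which gives statement 1. Each gate has total data at least $3/4$, and at most $(2W+1)/m$ in the row or column of any one input. This gives statement 3.

Row $g$ and column $g$ of gate $g$ each carry data between $0.4$ and $5$. If some input node has value 1, its $m$ gates make the total data at least $W/400$. If all input nodes have value 0, they contribute at most $5\cdot10^6k/W\le1$, and the total is at most 8. This gives statement 2.

It remains to prove statement 4, both initially and in the inductive step. No request other than gate $0$ reads cells in both row $0$ and column $0$. Each has total data at least $1/4$, so each writes at most $8\zeta$ onto $e^\star$. There are at most $6km$ such requests, and together they contribute at most $W^{-2}$. Statement 2 for gate $0$ then gives $o_n\le5\cdot10^6/W^2\le\bar o$ or $o_n\ge1/400$, as required. ∎

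### C.3 Proof of Theorem 3

**The run.** Apply Lemma 4 with $\varepsilon/2$, and then Lemma 10. All sizes, and $1/\xi$, are polynomial in $k$. Passing to the full-support instance changes $\sigma_{\min}$ by at most $\xi|\mathcal A|$. It changes the marginal of any fixed policy by at most $\xi$. Both changes are below $\varepsilon/2$.

Lemmas 11 and 4(b) give statement 1. If $t^\star<\infty$, then $r_{t^\star+3}\ge1/400\ge10^4\bar o$, and Lemma 4(c) gives the inequality in statement 2. Lemma 5 applies to the new instance because $\tilde\mu(d)\le\mu(d)+\xi\le2\tilde T(d\mid e^\star)$ for main $d$. It gives convergence.

**Sampling.** An empirical distribution of $b$ samples on $D$ points has expected $\ell_1$ error at most $\sqrt{D/b}$. Here $D$ is polynomial in $k$. By McDiarmid's inequality and a union bound, batches of size $O(\xi^{-2}(D+\ln(t/\gamma)))$ have error at most $\xi/4$ in all of the first $t$ epochs, with probability at least $1-\gamma$. On that event those epochs form a perturbed run, and both inequalities hold.

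**Complexity.** Encode the configuration of a polynomial-space Turing machine by polynomially many bits. This can be done so that one bit records acceptance and each next bit depends on $O(1)$ current bits.

Create a node for every literal. Express its next value by a nonempty CNF with nonempty clauses, and create a node for every clause. A clause node is the NOR of its literals, and a literal node is the NOR of its clause nodes.

Initialize the literal nodes with the first configuration, and each clause node with the NOR of its literals. At time $t$ the literal nodes hold the configuration after $\lceil t/2\rceil$ steps. Let node 1 be the literal "not accepted." Then $t^\star<\infty$ exactly when the Turing machine accepts, which proves PSPACE-hardness.

Finally, a Turing machine that counts through all $j$-bit strings before accepting gives $2^j\le t^\star<\infty$ with $|\mathcal A|=\mathrm{poly}(j)$. This proves the last claim. ∎
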